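# Optimal Rate of the Inertial Forward-Backward Method for Strong-Weak Convex Functions When Only the Sum Is Convex

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be $\beta$-strongly convex with $L$-Lipschitz gradient, and let $g$ be $\rho$-weakly convex. When $\beta\ge\rho$, Nesterov's accelerated proximal gradient method (NAPG$_\alpha$) minimizes $f+g$ at the rate $\mathcal O(1/T^2)$. We study the case $0\le\beta<\min\{\rho,L\}$, assuming that $f+g$ is still convex. Over all schedules of step sizes in $(0,1/L)$ and momentum coefficients in $[0,1]$, including adaptive restarts, the best dimension-free worst-case rate is $\Theta(T^{-3/2})$. We determine its dependence on $\beta,L,\rho$ up to absolute constants. NAPG$_\alpha$ attains it with a step size that depends on the horizon $T$. For a $\mu$-strongly convex sum, halving the distance to the solution takes $\Theta(\mu^{-2/3})$ iterations in the worst case as $\mu\to0$. In the same limit, we find the critical constant step size of NAPG$_\alpha$ with its exact leading constant.

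**Keywords.** *Nesterov accelerated gradient method, proximal gradient method, weakly convex function, Lyapunov analysis, lower bounds*

**MSC codes.** *90C25, 90C60, 65K05, 49M37*

## 1 Introduction

We are concerned with the problem

$$\min_{w\in\mathbb R^n}F(w)=f(w)+g(w),\tag{P}$$

in which $f$ is $\beta$-strongly convex with $L$-Lipschitz gradient, $g$ is proper, lower semicontinuous (l.s.c.) and $\rho$-weakly convex, and $F$ is convex.

Nesterov [13] obtained the rate $\mathcal O(1/t^2)$ for smooth convex functions, and Beck and Teboulle [6] extended it to sums of two convex functions (FISTA). For momentum of the form $1-\alpha/t$ with $\alpha>3$, Chambolle and Dossal [7] proved convergence of the iterates, and Attouch and Peypouquet [3] proved the rate $o(1/t^2)$.

For weakly convex $g$, Bayram [5] analyzed the proximal gradient method. Ushiyama [16] gave an accelerated method for $\beta\ge\rho$, and noted that in this case moving a quadratic from $f$ to $g$ makes both terms convex. Barik and Pattanaik [4] developed a Lyapunov analysis of NAPG$_\alpha$ and of the Ravine method for $\beta>\rho$. Ghadimi and Lan [8] and Liang, Monteiro and Sim [10] allow a nonconvex smooth term, but their accelerated rates require that term to be convex.

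The motivation for this work is the condition $\beta>\rho$ in [4]. It is one way to guarantee that $F$ is convex. However, $F$ can also be convex when $\rho>\beta$, since $g$ may bend downward only where $f$ bends upward strongly. Convexity-preserving penalties [14] are built on this principle. We therefore ask: *does Nesterov's extrapolation need the moduli to compensate, or only the sum to be convex, and how much acceleration is left in the second case?*

If $f$ is quadratic, convexity of the sum is enough, because a forward-backward step is then a proximal step on $F$ in a fixed metric. For general $f$, we show that exactly half of the gain in the exponent survives: the rate $1/T$ improves to $1/T^{3/2}$ and no further.

The closest quantitative results concern smooth problems whose gradients carry a relative error $\delta$. Vasin, Tyurin and Gasnikov [18] and Tyurin et al. [15] bound the complexity by an accelerated term plus $\delta^2$ times an unaccelerated term. Our upper bound reflects the same balance, with $\delta$ proportional to the step size. The lower bound of Vasin and Gasnikov [17] reduces to the classical one as $\delta\to0$, whereas ours also holds for step sizes that tend to zero.

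We study the inertial forward-backward method

$$(\mathrm{IFB})\quad\begin{cases}v_t=\zeta_t+\alpha_t(\zeta_t-\zeta_{t-1}),\\ \zeta_{t+1}=\operatorname{Prox}_{\gamma_tg}\big(v_t-\gamma_t\nabla f(v_t)\big),\end{cases}\qquad t\ge1,\quad\zeta_0=\zeta_1.$$

NAPG$_\alpha$ is the case $\gamma_t=\gamma$ and $\alpha_t=(1-\alpha/t)_+$, with $\alpha>0$. The positive part affects only the indices $t<\alpha$.

### 1.1 Contribution

Throughout the paper, $0\le\beta<\min\{\rho,L\}$ and

$$\bar\rho=\min\Big\{\rho,\frac{L+\beta}2\Big\},\qquad D=\bar\rho-\beta,\qquad A=L-\bar\rho,\qquad\tau=\sqrt{AD}.$$

Thus $0<D\le\tau\le A$. A similar geometric mean of curvatures appears in Allen-Zhu's work on stochastic sums of nonconvex functions [1]. Our results are the following.

- We prove a descent lemma that uses the convexity of $F$ in place of $\beta\ge\rho$.
- Among IFB methods with $\gamma_t<1/L$ and $\alpha_t\in[0,1]$, the optimal dimension-free bound on $F(\zeta_{T+1})-\min F$ is, up to absolute constants,
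$$\Big(\frac{\tau}{T^{3/2}}+\frac A{T^2}\Big)\operatorname{dist}^2(\zeta_1,\arg\min F).$$
- If $F$ is $\mu$-strongly convex, the optimal worst-case number of iterations for these methods to halve the distance to the solution is of order $1+(\tau/\mu)^{2/3}+(A/\mu)^{1/2}$.
- In dimension at least three, the critical constant step size for convergence of NAPG$_\alpha$ on all $\mu$-strongly convex sums is $(1+o(1))\mu/\tau^2$ as $\mu\to0$.

### 1.2 Paper organization

Section 2 contains the descent lemma and the upper bound. Section 3 proves the matching lower bound, which is the main result. Section 4 treats the convergence of the iterates for a constant step size.

### 1.3 Basic definitions and preliminaries

**Definition 1.** *A function $h:\mathbb R^n\to\mathbb R$ has curvature in $[a,b]$ if $h-\frac a2\|\cdot\|^2$ and $\frac b2\|\cdot\|^2-h$ are convex.*

In that case $h-\frac{a+b}4\|\cdot\|^2$ has a $\frac{b-a}2$-Lipschitz gradient. If $\nabla h$ is locally Lipschitz, mollification shows that it suffices to check $aI\preceq\nabla^2h\preceq bI$ almost everywhere.

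For $\mu\ge0$ we use the assumptions

$$(K_\mu)\quad\begin{cases}g\text{ is proper and l.s.c., and }g+\frac\rho2\|\cdot\|^2\text{ is convex;}\\ f\text{ has curvature in }[\beta,L];\\ F-\frac\mu2\|\cdot\|^2\text{ is convex;}\\ S=\arg\min F\ne\emptyset.\end{cases}$$

Since $g=F-f$ is also $L$-weakly convex, the map $P_\gamma(y)=\operatorname{Prox}_{\gamma g}(y-\gamma\nabla f(y))$ is well defined and single-valued for $0<\gamma<1/L$. We write $\iota_C$ for the indicator function of a set $C$.

**Definition 2.** *An admissible rule selects $\gamma_t\in(0,1/L)$ and $\alpha_t\in[0,1]$ deterministically. It may use $t$, the horizon, the constants $\beta,L,\rho,\mu$, the points $\zeta_1,\dots,\zeta_t$ and $v_1,\dots,v_{t-1}$, the values of $f$ and $\nabla f$ at these points, and $F(\zeta_1),\dots,F(\zeta_t)$.*

This covers all prescribed schedules in these ranges, as well as function-based and gradient-based momentum restarts.

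**Lemma 1.** *Assume $(K_\mu)$ and $0<\gamma<1/L$. Put $\tilde f=f-\frac{\bar\rho}2\|\cdot\|^2$, $\tilde g=g+\frac{\bar\rho}2\|\cdot\|^2$ and $m=\gamma^{-1}-\bar\rho>A$. Then $\tilde f$ has curvature in $[-D,A]$, and*

$$P_\gamma(y)=\arg\min_z\Big\{\tilde g(z)+\langle\nabla\tilde f(y),z\rangle+\frac m2\|z-y\|^2\Big\}.\tag1$$

*Conversely, any $\tilde f$ with curvature in $[-D,A]$ and any proper l.s.c. convex $\tilde g$ come from a pair $(f,g)$ satisfying the first two conditions of $(K_\mu)$.*

*Proof.* The curvature statements are immediate. Equation 1 holds because $\frac{\bar\rho}2\|z\|^2-\bar\rho\langle y,z\rangle-\frac{\bar\rho}2\|z-y\|^2$ does not depend on $z$. □

## 2 Lyapunov analysis

The usual descent lemma compares $x=P_\gamma(y)$ directly with a test point $w$. Here we compare $x$ with a nearby point of the segment $[x,w]$, and then use the convexity of $F$ to reach $w$.

**Lemma 2.** *Assume $(K_\mu)$ and $0<\gamma<1/L$. Let $x=P_\gamma(y)$ and*

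$$m=\gamma^{-1}-\bar\rho,\qquad\kappa=\frac{\mu(\gamma^{-1}-L+D)-\tau^2}{m}.$$

*Then, for all $w\in\mathbb R^n$,*

$$F(x)+\frac{m+\kappa}2\|w-x\|^2\le F(w)+\frac m2\|w-y\|^2.\tag2$$

*Proof.* Put $j=\frac{A-D}2$, $r=\frac{A+D}2$, $\theta=\frac{2j}m\in[0,1)$ and $d=x-y$. Then $r^2-j^2=\tau^2$ and $\kappa=\mu(1-\theta)-\tau^2/m$. Also $\tilde f=\frac j2\|\cdot\|^2+h$, where $\nabla h$ is $r$-Lipschitz. Equation 2 is equivalent to

$$F(w)-F(x)\ge-m\langle d,w-x\rangle-\frac m2\|d\|^2+\frac\kappa2\|w-x\|^2.\tag3$$

Suppose first that $j=0$, so that $r=\tau$. Since $\tilde g=F-h$, Equation 1 gives $-md+\nabla h(x)-\nabla h(y)\in\partial F(x)$. Hence

$$F(w)-F(x)\ge-m\langle d,w-x\rangle-\tau\|d\|\|w-x\|+\frac\mu2\|w-x\|^2,$$

and Young's inequality gives Equation 3.

Now let $j>0$. Then $\bar\rho=\rho$, so $\tilde g$ is convex. Set

$$u=\theta(w-x),\quad z=x+u,\quad b=d+\frac u2,\quad\lambda=\frac jr\in(0,1),\quad p=y+(1-\lambda)b.$$

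We have $\|z-p\|^2+\|x-p\|^2=\frac12\|u\|^2+2\lambda^2\|b\|^2$. Expand $h(z)$ and $h(x)$ about $p$, and then replace $\nabla h(p)$ by $\nabla h(y)$. This gives

$$\begin{aligned}h(z)-h(x)-\langle\nabla h(y),u\rangle&\ge-r\Big[\frac{\|u\|^2}4+\lambda^2\|b\|^2+(1-\lambda)\|b\|\|u\|\Big]\\&\ge-j\|b\|^2-\frac{r^2}{4j}\|u\|^2,\end{aligned}$$

where we used $\|b\|\|u\|\le\lambda\|b\|^2+\frac1{4\lambda}\|u\|^2$. The corresponding expression for $\frac j2\|\cdot\|^2$ equals $j\langle b,u\rangle$. Since $\langle b,u\rangle-\|b\|^2=\frac14\|u\|^2-\|d\|^2$, we obtain

$$\tilde f(z)-\tilde f(x)-\langle\nabla\tilde f(y),u\rangle\ge-j\|d\|^2-\frac{\tau^2}{4j}\|u\|^2.$$

By Equation 1, $\tilde g(z)-\tilde g(x)\ge-\langle md+\nabla\tilde f(y),u\rangle$. Adding the two inequalities,

$$F(z)-F(x)\ge-m\langle d,u\rangle-j\|d\|^2-\frac{\tau^2}{4j}\|u\|^2.$$

On the other hand, $(K_\mu)$ gives

$$F(z)-F(x)\le\theta\big(F(w)-F(x)\big)-\frac\mu2\theta(1-\theta)\|w-x\|^2.$$

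Combining these and dividing by $\theta=2j/m$ yields Equation 3. □

We now insert Lemma 2 into the standard energy function, as used in [3, 4].

**Theorem 3.** *Assume $(K_0)$, $\alpha\ge3$ and $\zeta^*\in S$. Given $T\ge1$, run NAPG$_\alpha$ with $\gamma=1/(L+\tau\sqrt T)$. Then*

$$F(\zeta_{T+1})-F(\zeta^*)\le\frac{3(\alpha-1)^2}2\Big(\frac\tau{T^{3/2}}+\frac A{T^2}\Big)\|\zeta_1-\zeta^*\|^2.$$

*Proof.* Here $m=A+\tau\sqrt T$ and $\kappa=-\tau^2/m$. Let $c_t=\max\{1,\frac{t-1}{\alpha-1}\}$. Then $c_1=c_2=1$ and $c_{t+1}\alpha_t=c_t-1$. Since $c_{t+1}-c_t\le\frac12$, we also have $c_{t+1}^2-c_{t+1}\le c_t^2$. Define

$$\xi_t=F(\zeta_t)-F(\zeta^*),\quad b_t=\zeta_{t-1}+c_t(\zeta_t-\zeta_{t-1}),\quad\mathcal W(t)=c_t^2\xi_t+\frac{m+\kappa}2\|b_t-\zeta^*\|^2.$$

Lemma 2 with $y=\zeta_1$ and $w=\zeta^*$ gives $\mathcal W(2)\le\frac m2\|\zeta_1-\zeta^*\|^2$.

For $t\ge2$, take $y=v_t$ and $w=(1-c_{t+1}^{-1})\zeta_t+c_{t+1}^{-1}\zeta^*$. Then

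$$c_{t+1}(v_t-w)=b_t-\zeta^*,\qquad c_{t+1}(\zeta_{t+1}-w)=b_{t+1}-\zeta^*.$$

Multiplying Equation 2 by $c_{t+1}^2$ and using the convexity of $F$, we get

$$\mathcal W(t+1)\le(c_{t+1}^2-c_{t+1})\xi_t+\frac m2\|b_t-\zeta^*\|^2\le\Big(1-\frac{\tau^2}{m^2}\Big)^{-1}\mathcal W(t).$$

As $\tau^2/m^2<1/T$, it follows that $\mathcal W(T+1)\le3\mathcal W(2)$. Finally, $m+\kappa>0$ and $c_{T+1}\ge T/(\alpha-1)$, which gives the claim. □

## 3 Optimality of the rate

The hard problem is the minimization of a quadratic over a box. At each iteration, one of $T$ coordinates reaches its bound, and extrapolation carries it slightly outside the box. There $\tilde f$ need not be convex, and its gradient can oppose the motion of all the remaining coordinates. The effect is a friction of order $\tau/\sqrt T$, which limits the speed under every rule.

**Theorem 4.** *Let $T\ge1$ and*

$$\mu=\mu_T:=\max\Big\{\frac\tau{300\,T^{3/2}},\frac A{4T^2}\Big\}.$$

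*For every admissible rule there is a pair $(f,g)$ on $\mathbb R^{T+1}$ satisfying $(K_\mu)$, with minimizer $\zeta^*\neq0$, such that IFB started at $\zeta_1=0$ satisfies, for $1\le t\le T+1$,*

$$\|\zeta_t-\zeta^*\|^2\ge\frac12\|\zeta_1-\zeta^*\|^2,\qquad F(\zeta_t)-F(\zeta^*)\ge\frac{\mu_T}4\|\zeta_1-\zeta^*\|^2.$$

*Proof.* We construct $\tilde f$ and $\tilde g$ as in Lemma 1, first for a prescribed schedule. Put $s_t=(\gamma_t^{-1}-\bar\rho)^{-1}<1/A$ and $\nu=\tau/(75\sqrt T)$. Then

$$s_t\nu\le1,\qquad\mu\le\frac A4,\qquad\mu\min\Big\{\frac1\nu,\frac TA\Big\}=\frac1{4T}.$$

*Step 1: a scalar sequence.* Let $p_0=p_1=0$, and for $1\le t\le T$ set

$$\delta_t=\alpha_t(p_t-p_{t-1}),\quad q_t=p_t+\delta_t,\quad p_{t+1}=q_t+s_t(1-q_t)(\mu-\nu\delta_t).\tag4$$

We claim that

$$0\le\delta_t\le p_{t+1}-p_t\le\mu\min\{1/\nu,\ t/A\}.$$

Suppose this holds for all smaller indices. Then $0\le\delta_t\le\mu\min\{1/\nu,(t-1)/A\}$ and $0\le q_t\le\frac14$. The increment

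$$p_{t+1}-p_t=\delta_t+s_t\nu(1-q_t)(\mu/\nu-\delta_t)$$

is a convex combination of $\delta_t$ and $\mu/\nu$, and it is at most $\delta_t+\mu/A$. This proves the claim. Hence

$$0=p_1\le q_1\le p_2\le\dots\le q_T\le p_{T+1}\le\tfrac14.\tag5$$

*Step 2: the box and the intended iterates.* Let $e_0,\dots,e_T$ be the standard basis. Put

$$w=e_0+\frac1{\sqrt T}\sum_{j=1}^Te_j,\qquad C=\Big\{x:\ x_j\le\frac{p_j}{\sqrt T}\text{ for }1\le j\le T\Big\},\qquad\tilde g=\iota_C.$$

Let $z(x)=x-\operatorname{proj}_C(x)$, so that $z_0=0$ and $z_j(x)=(x_j-p_j/\sqrt T)_+$. The intended iterates are

$$\zeta_t=p_te_0+\frac1{\sqrt T}\sum_{j=1}^Tp_{\min\{j,t\}}e_j\in C.\tag6$$

Their extrapolated points are

$$v_t=q_te_0+\frac1{\sqrt T}\Big(\sum_{1\le j<t}p_je_j+q_t\sum_{j\ge t}e_j\Big).$$

By Equation 5, $z(v_t)=2r_te_t$, where $r_t=\delta_t/(2\sqrt T)$.

*Step 3: the smooth term.* Let $u_t=e_0+T^{-1/2}\sum_{j>t}e_j$, so that $\|u_t\|\le\sqrt2$. If $\delta_t=0$, put $\chi_t=0$. Otherwise put

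$$\varphi_t(x)=\Big(1-\frac{\|z(x)-2r_te_t\|^2}{r_t^2}\Big)_+^2,$$

$$\chi_t(x)=\varepsilon_tAr_t^2\,\varphi_t(x)\sin\Big(\sqrt{\frac{2D}A}\,\frac{\langle u_t,x-v_t\rangle}{r_t}\Big),\qquad\varepsilon_t=\frac{\sqrt2(1-q_t)}{75}<\frac1{48}.$$

Define

$$\tilde f(x)=\frac\mu2\|x-w\|^2+\frac A8\|z(x)\|^2+\sum_{t=1}^T\chi_t(x).$$

On $U_t=\{\varphi_t>0\}$ we have $z_t>r_t>z_j$ for all $j\ne t$. Hence the sets $U_t$ are pairwise disjoint and do not meet $C$. Near the closure of $U_t$, the function $z_t$ is affine, and the other $z_j$ enter $\varphi_t$ only through their squares. Thus $\tilde f$ has a locally Lipschitz gradient.

At almost every point, the derivative of $z$ is a coordinate projection $\Pi$, and the Hessian of $\frac A8\|z\|^2$ is $\frac A4\Pi$. At such a point of $U_t$, let $y=(z-2r_te_t)/r_t$, so that $\|y\|<1$. For every direction $h$,

$$|\langle\nabla\varphi_t,h\rangle|=\frac{4(1-\|y\|^2)|\langle y,\Pi h\rangle|}{r_t}\le\frac{2\|\Pi h\|}{r_t},$$

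$$|\langle\nabla^2\varphi_th,h\rangle|=\frac{\big|8\langle y,\Pi h\rangle^2-4(1-\|y\|^2)\|\Pi h\|^2\big|}{r_t^2}\le\frac{8\|\Pi h\|^2}{r_t^2}.$$

The derivative of the argument of the sine along $h$ has absolute value at most $2\sqrt{D/A}\,\|h\|/r_t$. The product rule and Young's inequality therefore give

$$\begin{aligned}|\langle\nabla^2\chi_th,h\rangle|&\le\varepsilon_t\big(8A\|\Pi h\|^2+8\tau\|\Pi h\|\|h\|+4D\|h\|^2\big)\\&\le\frac A4\|\Pi h\|^2+\frac D6\|h\|^2.\end{aligned}\tag7$$

Since the $U_t$ are disjoint, $\tilde f$ has curvature in $[-\frac D6,\ \mu+\frac A2+\frac D6]\subset[-D,A]$. Moreover,

$$F=\tilde f+\tilde g=\frac\mu2\|\cdot-w\|^2+\iota_C.$$

So $(K_\mu)$ holds.

*Step 4: the method follows Equation 6.* Each $\chi_i$ with $i\ne t$ vanishes near $v_t$, because $z_i(v_t)=0$. By the choice of $\varepsilon_t$,

$$\nabla\tilde f(v_t)=\mu(v_t-w)+\frac{A\delta_t}{4\sqrt T}e_t+\nu\delta_t(1-q_t)u_t.\tag8$$

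By Equation 1, the next iterate is the projection of $v_t-s_t\nabla\tilde f(v_t)$ onto $C$. Before projection, the coordinates are as follows.

- Coordinate $0$ equals $p_{t+1}$, by Equation 4.
- Each coordinate $j>t$ equals $p_{t+1}/\sqrt T\le p_j/\sqrt T$.
- Coordinate $t$ equals $\big[p_t+(1-\frac{s_tA}4)\delta_t+s_t\mu(1-q_t)\big]/\sqrt T\ge p_t/\sqrt T$.
- Each coordinate $1\le j<t$ equals $[p_j+s_t\mu(1-p_j)]/\sqrt T\ge p_j/\sqrt T$.

The projection is therefore the point $\zeta_{t+1}$ of Equation 6.

The minimizer is $\zeta^*=\operatorname{proj}_C(w)=e_0+T^{-1/2}\sum_{j\geq 1}p_je_j$. By Equation 5,

$$\|\zeta_1-\zeta^*\|^2\le\tfrac{17}{16},\qquad\|\zeta_t-\zeta^*\|^2\ge(1-p_t)^2\ge\tfrac9{16}.$$

This proves the first inequality. The second follows from strong convexity.

*Step 5: adaptive rules.* On $C$, the function $\tilde f$ and its gradient agree with those of $\frac\mu2\|\cdot-w\|^2$. At $v_i$, the gradient is given by Equation 8, and $\tilde f(v_i)=\frac\mu2\|v_i-w\|^2+\frac{A\delta_i^2}{8T}$. So all information available to a rule at time $t$ is given by formulas involving only $p_1,\dots,p_t$ and $\delta_1,\dots,\delta_{t-1}$.

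As with a resisting oracle [12], we feed these values to the rule, receive $(\gamma_t,\alpha_t)$, and continue Equation 4. After $T$ steps we build $\tilde f$ and $C$ from the resulting schedule. By induction, the rule makes the same choices on this problem. □

Let $\mathcal E(T)$ be the infimum, over admissible rules, of the supremum of

$$\frac{F(\zeta_{T+1})-\min F}{\operatorname{dist}^2(\zeta_1,S)}$$

over all dimensions, all pairs satisfying $(K_0)$, and all $\zeta_1\notin S$. For $\mu>0$, let $\mathcal N(\mu)$ be the least $T$ for which some admissible rule guarantees $\|\zeta_{T+1}-\zeta^*\|\le\frac12\|\zeta_1-\zeta^*\|$ under $(K_\mu)$ in every dimension.

**Theorem 5.** *For all $T\ge1$ and $\mu>0$,*

$$\frac1{1216}\Big(\frac\tau{T^{3/2}}+\frac A{T^2}\Big)\le\mathcal E(T)\le6\Big(\frac\tau{T^{3/2}}+\frac A{T^2}\Big),$$

$$\max\Big\{\Big(\frac\tau{300\mu}\Big)^{2/3},\Big(\frac A{4\mu}\Big)^{1/2}\Big\}<\mathcal N(\mu)\le\Big\lceil\max\Big\{\Big(\frac{96\tau}\mu\Big)^{2/3},\Big(\frac{96A}\mu\Big)^{1/2}\Big\}\Big\rceil.$$

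*Proof.* The upper bounds follow from Theorem 3 with $\alpha=3$, together with $\frac\mu2\|\zeta-\zeta^*\|^2\le F(\zeta)-F(\zeta^*)$. The lower bounds follow from Theorem 4, whose example satisfies $(K_\mu)$ for every $\mu\le\mu_T$. For $\mathcal E(T)$ we also use $\max\{a/300,b/4\}\ge(a+b)/304$. □

**Remark 1.** Longer steps do not improve the exponent. Suppose that all $\gamma_t<1/\rho$ are allowed, which is the range in which the weak convexity of $g$ guarantees a well-defined proximal map. Theorem 4 applies to the subclass obtained by replacing $L$ with $\bar\rho$, and gives the lower bound $D/(2400\,T^{3/2})$.

**Remark 2.** For a prescribed schedule, $g$ can be taken finite everywhere. In the proof, replace the shift $\bar\rho$ by $\bar\rho-D/2$, also in $s_t$, and take

$$\tilde g=M\operatorname{dist}(\cdot,C)+\frac A8\|z\|^2-\sum_t\chi_t.$$

By Equation 7, both $\tilde f$ and $\tilde g$ are $\frac D6$-weakly convex, so the first two conditions of $(K_\mu)$ hold. The sum $\frac\mu2\|\cdot-w\|^2+\frac A4\|z\|^2+M\operatorname{dist}(\cdot,C)$ is $\mu$-strongly convex. For large $M$, the optimality conditions for $\zeta_2,\dots,\zeta_{T+1}$ and $\zeta^*$ remain satisfied.

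**Remark 3.** The Ravine method generates the same two sequences as IFB, with a shift of index [2, 4]. Theorem 5 therefore holds for its proximal iterates as well.

**Remark 4.** The obstruction concerns the form of IFB, and other first-order methods avoid it. Let $h=f-\frac{L+\beta}4\|\cdot\|^2$, $\lambda=(\gamma^{-1}-\frac{L+\beta}2)^{-1}$ and $x=P_\gamma(y)$, with $\gamma<1/L$. Then

$$p=\frac{y-x}\lambda+\nabla h(x)-\nabla h(y)\in\partial F(x),\qquad\|\lambda p+x-y\|\le\lambda\frac{L-\beta}2\|x-y\|.$$

Since $\lambda\frac{L-\beta}2<1$, this is the relative error condition of Monteiro and Svaiter [11]. Their method uses the additional gradient $\nabla f(x)$ and has the rate $\mathcal O(1/T^2)$.

## 4 Convergence of the iterates

We now keep the step size fixed and let $t\to\infty$. The two results below show that the constant $\tau^2$ in Lemma 2 is exact.

**Theorem 6.** *Assume $(K_\mu)$ with $\mu>0$. Let $\gamma_t=\gamma\in(0,1/L)$ satisfy*

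$$\gamma^{-1}>L-D+\frac{\tau^2}\mu.$$

*Then, for every sequence $\alpha_t\in[0,1]$, the iterates of IFB converge linearly to the minimizer $\zeta^*$.*

*Proof.* The hypothesis says that $\kappa>0$ in Lemma 2. Put $d_t=\zeta_t-\zeta_{t-1}$ and $E_t=F(\zeta_t)-F(\zeta^*)+\frac m2\|d_t\|^2$. Taking $y=v_t$ and $w=\zeta_t$ gives

$$E_{t+1}+\frac\kappa2\|d_{t+1}\|^2\le E_t.$$

Taking $w=\zeta^*$ in Equation 3 and using Young's inequality gives

$$F(\zeta_{t+1})-F(\zeta^*)\le\Big(\frac m2+\frac{m^2}{2\kappa}\Big)\|d_{t+1}-\alpha_td_t\|^2.$$

Hence there is a constant $M$ such that, for $t\ge3$,

$$E_{t+1}\le M\big(\|d_t\|^2+\|d_{t+1}\|^2\big)\le\frac{2M}\kappa(E_{t-1}-E_{t+1}).$$

So $E_t\to0$ linearly, and $\frac\mu2\|\zeta_t-\zeta^*\|^2\le E_t$. □

For the converse we use an orbit on a regular polygon, an idea that Goujaud, Taylor and Dieuleveut [9] used for the heavy-ball method.

**Theorem 7.** *For every $\varepsilon>0$ there is $\mu_0=\mu_0(\varepsilon,\beta,L,\rho)>0$ with the following property. If*

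$$0<\mu\le\mu_0,\qquad(1+\varepsilon)\frac\mu{\tau^2}\le\gamma<\frac1L,\qquad\alpha>0,$$

*then there are a pair on $\mathbb R^3$ satisfying $(K_\mu)$ and a point $\zeta_0=\zeta_1$ from which NAPG$_\alpha$ does not converge.*

*Proof.* We again use Lemma 1. Fix $a\in(0,1)$ with $a^5(1+\varepsilon)>1$, and put

$$\eta=\frac{(1-a)D}5,\qquad m'=m+3\eta\le\frac ma,\qquad\mu'=\frac\mu a.$$

Since $m>A$, all limits below as $\mu\to0$ are uniform in $\gamma$.

*Step 1: a local function.* The matrix

$$H=\begin{pmatrix}0&-\tau\\-\tau&A-D\end{pmatrix}$$

has eigenvalues $A$ and $-D$. Let $\omega_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. For $W>4$ and $x\in\mathbb R^2$, put

$$\omega(x)=\omega_0\Big(\frac{\log\|x\|}{\log W}\Big),\qquad\omega(0)=1,\qquad\chi_0(x)=\frac a2\,\omega(x)\langle Hx,x\rangle.$$

Both $\|x\|\|\nabla\omega\|$ and $\|x\|^2\|\nabla^2\omega\|$ are $\mathcal O(1/\log W)$. We can therefore fix $W$ so that $\|\nabla^2\chi_0-a\omega H\|\le\eta$ everywhere.

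*Step 2: a problem in the plane.* Let $N$ be the largest integer for which $\sigma=2\sin(\pi/N)$ satisfies $\sigma^2\ge\mu'/(am')$. Put

$$\vartheta=\frac{2\pi}N,\qquad R=\sigma^{-2},\qquad\lambda=\frac{m'\tan\vartheta}{a\tau}.$$

As $\mu\to0$, we have $N\to\infty$ and

$$\lambda^2=(1+o(1))\frac{m'\mu'}{a^3\tau^2}\le\frac{1+o(1)}{a^5(1+\varepsilon)}.$$

So $\lambda\le1$ for small $\mu$.

Let $n_k=(\cos k\vartheta,\sin k\vartheta)$, $n_k^\perp=(-\sin k\vartheta,\cos k\vartheta)$ and $x_k=Rn_k$. Let $Q$ be the convex polygon with these vertices. Its sides have length $1/\sigma$, so for small $\mu$ the discs of radius $W$ about the vertices are disjoint. With $B=2(A+\tau^2/\eta)$, define

$$\chi(x)=\lambda\sum_{k=0}^{N-1}\chi_0\big(\langle x-x_k,n_k^\perp\rangle,\langle x-x_k,n_k\rangle\big),\qquad\Phi(x)=\frac{\lambda B}2(\|x\|-R+W)_+^2,$$

$$f_0=\chi-\frac{3\eta}2\|\cdot\|^2,\qquad g_0=\frac{\mu'}2\|\cdot\|^2+\Phi+\iota_Q-f_0.$$

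Then $f_0$ has curvature in $[-D+\eta,A-\eta]$, and $f_0+g_0$ is $\mu'$-strongly convex.

We check that $g_0$ is convex. Young's inequality gives $\langle Hh,h\rangle\le\eta\|h\|^2+\frac B2h_2^2$. On the open disc about $x_k$, we have $\big\|\frac x{\|x\|}-n_k\big\|\le2W/R$. Hence, for large $R$,

$$\begin{aligned}\langle\nabla^2\chi\,h,h\rangle&\le2\eta\|h\|^2+\frac{\lambda B}2\langle n_k,h\rangle^2\\&\le3\eta\|h\|^2+\lambda B\Big\langle\frac x{\|x\|},h\Big\rangle^2\le3\eta\|h\|^2+\langle\nabla^2\Phi\,h,h\rangle.\end{aligned}$$

Outside the discs, $\chi=0$ and $\Phi$ has a positive semidefinite Hessian almost everywhere. So $g_0$ is convex.

*Step 3: the cycle.* Note that $\nabla\chi(x_k)=0$. The map in Equation 1, formed with $(f_0,g_0)$, therefore sends $v$ to $x_k$ if and only if

$$\Psi_k(v)=m'(v-x_k)-\nabla\chi(v)-(\mu'R+\lambda BW)n_k$$

belongs to the normal cone of $Q$ at $x_k$. For $v=2x_{k-1}-x_{k-2}$,

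$$v-x_k=\sigma^2x_{k-1}=-\sin\vartheta\,n_k^\perp+\cos\vartheta\,n_k.$$

This is a unit vector, so the cutoff equals $1$ near it. Consequently, for small $\mu$,

$$\begin{aligned}\langle\Psi_k(v),n_k^\perp\rangle&=-m'\sin\vartheta+\lambda a\tau\cos\vartheta=0,\\ \langle\Psi_k(v),n_k\rangle&=m'\cos\vartheta-\mu'/\sigma^2-\mathcal O(\lambda)\ge m'\big(\cos\vartheta-a-\mathcal O(\vartheta)\big)>0.\end{aligned}$$

Thus $\Psi_k(v)$ is a positive multiple of $n_k$, and lies in the interior of the normal cone. A whole neighborhood of $v$ is therefore sent to $x_k$. Since $\alpha_t\to1$, there is $t_0$ such that, for all $t\ge t_0$ and all $k$,

$$(\zeta_{t-1},\zeta_t)=(x_{k-2},x_{k-1})\quad\Longrightarrow\quad\zeta_{t+1}=x_k.\tag9$$

*Step 4: reaching the cycle from rest.* On $\mathbb R^2\times\mathbb R$, take $\tilde f(x,y)=f_0(x)$ and $\tilde g(x,y)=g_0(x)+\frac c2y^2$, with $c\ge\max\{\mu',3m\}$. Start at $(0,Y)$ with $Y>0$. The planar component stays at $0$, and the last component obeys

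$$y_{t+1}=q\hat y_t,\qquad\hat y_t=y_t+\alpha_t(y_t-y_{t-1}),\qquad q=\frac m{m+c}\le\frac14.$$

Hence $\hat y_t\to0$. Also, $\hat y_t/Y$ is a polynomial in $q$ of degree exactly $t-1$. By avoiding countably many values of $c$, we make the $\hat y_t$ nonzero and pairwise distinct. Then there is $\delta>0$, independent of $Y$, such that

$$|\hat y_{t_0+i}-\hat y_t|>2\delta Y\qquad\text{for }i\in\{0,1\}\text{ and }t\ne t_0+i.$$

Put $\hat x_0=0$, $\hat x_1=(1+\alpha_{t_0+1})x_0$ and $V_i=(\hat x_i,\hat y_{t_0+i})$. Choose vectors $\pi_0,\pi_1\in\mathbb R^2$, independent of $Y$, with

$$m(\hat x_i-x_i)-\nabla f_0(\hat x_i)-\pi_i\in\partial g_0(x_i).$$

Let $\psi$ be smooth and supported in the unit ball, with $\psi(0)=1$. Add to $\tilde f$ the function

$$X\longmapsto\sum_{i=0}^1\langle(\pi_i,0),X-V_i\rangle\,\psi\Big(\frac{X-V_i}{\delta Y}\Big).$$

Its Hessian is $\mathcal O(1/Y)$. For large $Y$, the curvature of $\tilde f$ stays in $[-D,A]$ and the sum stays $\mu$-strongly convex.

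Along the trajectory, the added gradient is $(\pi_i,0)$ at time $t_0+i$ and zero at all other times. The last component is thus unchanged, while the planar components of $\zeta_{t_0+1}$ and $\zeta_{t_0+2}$ are $x_0$ and $x_1$. By Equation 9, the planar component then runs through the vertices of $Q$ forever. □

Let $\gamma^*(\mu)$ be the largest $\bar\gamma\le1/L$ such that NAPG$_\alpha$ converges for all $\gamma<\bar\gamma$, on every problem satisfying $(K_\mu)$ and from every starting point. Theorems 6 and 7 give, as $\mu\to0$,

$$\gamma^*(\mu)\sim\frac\mu{\tau^2}=\begin{cases}\dfrac\mu{(\rho-\beta)(L-\rho)},&\beta<\rho\le\frac{L+\beta}2,\\[2ex]\dfrac{4\mu}{(L-\beta)^2},&\rho\ge\frac{L+\beta}2.\end{cases}$$

## 5 Conclusion

For inertial forward-backward methods, the condition $\beta\ge\rho$ does more than make the objective convex. When $\beta<\min\{\rho,L\}$ and the sum is convex, the best dimension-free rate over all admissible rules is $\Theta(T^{-3/2})$. NAPG$_\alpha$ attains it with a step size of order $1/\sqrt T$. The same constant $\tau$ determines this rate, the $\mu^{-2/3}$ halving time, and the critical constant step size.

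The absolute constants in Theorem 5 are not optimized. Our lower bound does not cover momentum outside $[0,1]$ or line searches that evaluate trial points. For strongly convex sums, restarting gives relative accuracy $\epsilon$ in $\mathcal O(\mathcal N(\mu)\log(1/\epsilon))$ iterations, but we have proved a matching lower bound only for constant accuracy.
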